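# Polynomial P-Function Complementarity Is as Hard as Sink-of-Verifiable-Line for Every Positive Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Noma showed that homotopy continuation solves the complementarity problem

$$x\ge 0,\qquad y=f(x)\ge 0,\qquad x\cdot y=0$$

for every smooth uniform $P$-function $f$. We ask whether the problem can be solved in polynomial time when $f$ is a polynomial mapping of fixed degree with coefficients written in binary. It can if $f$ is also monotone, or affine with bounded handicap $\kappa$. We prove that for every $\kappa>0$ the Sink-of-Verifiable-Line problem (SVL) reduces to the case in which $f$ has degree 13 and is a uniform $P$-function with handicap at most $\kappa$ on all of $R^n$. Degree three suffices if these properties are required only on a cube containing the solution. Hence neither class has a polynomial-time algorithm, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. Conversely, the problem for uniform $P$-functions on $R^n$ of any fixed degree and known modulus has a randomized reduction to SVL.

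## 1. Introduction

For a mapping $f:R^n\to R^n$, the complementarity problem $CP[f]$ asks for $(x,y)\ge0$ with $y=f(x)$ and $x\cdot y=0$. We call a rational pair $(x,y)\ge 0$ an *$\epsilon$-solution* if

$$x_iy_i\le\epsilon\quad\text{and}\quad |y_i-f_i(x)|\le\epsilon\qquad(i=1,\dots,n).$$

Two conditions on $f$, relative to a set $X\subset R^n$, will concern us. In both, $\xi=x-x'$ and $v=f(x)-f(x')$.

**Condition 1.1.** For all $x,x'\in X$ we have $\max_i\xi_iv_i\ge\|\xi\|^2$.

**Condition 1.2.** For all $x,x'\in X$ we have $\xi\cdot v\ge-4\kappa\sum_i\max\{\xi_iv_i,0\}$.

Condition 1.1 says that $f$ is a *uniform $P$-function*, scaled so that its modulus is one. Condition 1.2 says that $f$ is a *$P_*(\kappa)$-function*, or has *handicap* at most $\kappa$. Handicap zero is monotonicity.

Kojima, Megiddo and Noma [13] extended the path-following methods of linear programming to a class of nonlinear problems that includes all uniform $P$-functions. They proved global convergence and, under nondegeneracy, local quadratic convergence. They did not extend the polynomial time bound. Later work supplied such bounds in three situations.

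* If $f$ is affine with handicap $\kappa$, the problem is solvable in time polynomial in $\kappa$ and the input length (Kojima, Megiddo, Noma and Yoshise [14]; see [7] for recent work on the handicap).
* If $f$ is monotone and a bound on the solution is known, cutting-plane methods apply (see, for example, [2]). Condition 1.1 provides the bound $\|x\|\le\|f(0)\|$. For convex polynomial programs no bound need be given (Slot, Steurer and Wiedmer [17]).
* For nonlinear monotone or $P_*(\kappa)$ problems, interior-point methods have polynomial iteration bounds under an additional hypothesis of scaled Lipschitz type ([12; 16]).

These results suggest that a small handicap, together with a very simple form of nonlinearity, should suffice for a polynomial-time algorithm. We show that it does not, unless the following problem is easy.

**Problem 1.3.** (Sink-of-Verifiable-Line, SVL [1; 6]) The input consists of $T=2^k-1$, a string $\ell_0\in\{-1,1\}^m$, and Boolean circuits $S$ and $V$. It is promised that there are strings $\ell_1,\dots,\ell_T\in\{-1,1\}^m$ such that

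$$S(\ell_i,i)=\ell_{i+1}\quad(0\le i<T),\qquad V(a,i)=1\iff a=\ell_i\quad(0\le i\le T).$$

The task is to find $\ell_T$.

The usual formulation allows any $T$ and does not pass $i$ to $S$. It is equivalent to this one, since we may repeat the last string and append $i$ to $\ell_i$.

**Theorem 1.4.** *From an instance of SVL and a rational $\kappa\in(0,1/2]$, one can construct each of the following in deterministic polynomial time.*

(i) *A polynomial mapping $f$ of degree at most 13, with rational coefficients, that satisfies Conditions 1.1 and 1.2 on $R^n$ and has a zero $x^*>0$. The string $\ell_T$ can be computed in polynomial time from any $\frac1{100}$-solution of $CP[f]$.*

(ii) *A polynomial mapping $f$ of degree at most 3, with rational coefficients, that satisfies Conditions 1.1 and 1.2 on $[0,1]^n$ and has a zero in $(0,1)^n$. The string $\ell_T$ can be computed in polynomial time from any rational $x\in[0,1]^n$ with $\|f(x)\|_\infty\le\frac1{100}$.*

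The coefficients have polynomially many bits but are exponentially large. Thus the accuracy $\frac1{100}$ is exponentially small relative to the derivatives of $f$.

There is also a converse, in which the trajectory of [13] serves as the line.

**Theorem 1.5.** *Fix $d$. Given a rational $\epsilon>0$ and a rational polynomial mapping $f$ of degree at most $d$ that satisfies Condition 1.1 on $R^n$, the problem of finding an $\epsilon$-solution of $CP[f]$ reduces to SVL in randomized polynomial time.*

**Corollary 1.6.** *Fix $\kappa>0$.*

(i) *For each fixed $d\ge13$, finding $\epsilon$-solutions for mappings of degree at most $d$ that satisfy Conditions 1.1 and 1.2 on $R^n$ is equivalent to SVL under randomized polynomial-time reductions.*

(ii) *A polynomial-time algorithm for either class in Theorem 1.4 would solve the promise version of Unique End of Potential Line in polynomial time. It would therefore solve all linear complementarity problems with $P$-matrices in polynomial time, whatever their handicap.*

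(iii) *No such algorithm exists, even a randomized one, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.*

*Proof:* Part (i) combines the two theorems. An instance of the promise problem in (ii) describes, by circuits, a single path from a known source along which an integer potential increases from zero. Taking $\ell_i$ to be the last vertex of potential at most $i$ gives an instance of SVL. Problems with $P$-matrices reduce to that promise problem by [9]. Finally, SVL is hard under the assumptions in (iii) by [6]. ∎

The closest earlier results are the following. Fearnley, Gordon, Mehta and Savani [9] reduced Unique End of Potential Line to a discrete fixed point problem, and Batziou, Fearnley, Hollender and Savani [4] recently obtained cryptographic hardness for Tarski fixed points. In both cases the mapping is given by a circuit. Hardness for explicit algebraic data is known for KKT points of nonconvex quadratic programs [8] and for bimatrix games with a unique equilibrium [11]. Neither of these results imposes a $P$-property. To our knowledge, no hardness result has been published for polynomial $P$-functions of fixed degree.

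Section 2 fixes notation. Section 3 gives two criteria for a small handicap. In Section 4 we encode SVL in a smooth mapping whose Jacobian has unit leading principal minors. This uses the midpoint recursion of Bennett [5], which also underlies the reduction in [9]. Section 5 contains the main step: the mapping is replaced by polynomial equations whose leading principal minors stay positive even where the auxiliary equations are violated. Sections 6 and 7 prove Theorems 1.4 and 1.5. Section 6 uses graded diagonal scaling, which goes back to Fisher and Fuller [10], and the degree reduction of Bass, Connell and Wright [3].

## 2. Symbols and Notation

$e=(1,\dots,1)$.

$\|\cdot\|$: the Euclidean norm, or the associated matrix norm.

$|u|_{\min}=\min_c|u_c|$.

$Df(x)$: the Jacobian matrix of $f$ at $x$.

$p(\xi,v)=\sum_i\max\{\xi_iv_i,0\}$.

$q(\xi,v)=\xi\cdot v+\kappa\sum_i|\xi_iv_i|$.

$s$: the total encoding length of the SVL instance and $\kappa$. By padding, we may assume that $s$ exceeds any given absolute constant.

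A quantity is *moderate* if its absolute value, or norm, is at most $2^{\mathrm{poly}(s)}$ for a polynomial independent of the instance. Only finitely many such polynomials occur below, so the reduction can compute all these bounds. A product of polynomially many factors with a common moderate bound is moderate.

A quantity is *negligible* if it is at most a moderate multiple of $(2/3)^{2^{s-1}}$. For large $s$ it is smaller than the reciprocal of any given moderate number.

An *elimination* of a square matrix $A$ is an identity

$$PA=\Lambda Q,\tag{1}$$

where $P$ is unit lower triangular, $Q$ is unit upper triangular, and $\Lambda$ is diagonal and positive. It exists exactly when the leading principal minors $A_1,A_2,\dots$ are positive. With $A_0=1$, Cramer's rule gives, for $i<j<l$,

$$\Lambda_{jj}=\frac{A_j}{A_{j-1}},\qquad 
Q_{jl}=\frac{\det A[\{1,\dots,j\},\{1,\dots,j-1,l\}]}{A_j},\qquad 
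P_{ji}=\pm\frac{\det A[\{1,\dots,j\}\setminus\{i\},\{1,\dots,j-1\}]}{A_{j-1}}.\tag{2}$$

In particular, positive row scalings of $A$ leave $Q$ unchanged, and positive column scalings leave $P$ unchanged.

## 3. Two Lemmas on the Handicap

The first lemma passes from Jacobians to the mapping. We use Hadamard's theorem: a $C^1$ mapping of $R^n$ into itself whose Jacobians have uniformly bounded inverses is a diffeomorphism onto $R^n$ ([15, Theorem 5.3.10]).

**Lemma 3.1.** *Let $f:R^n\to R^n$ be $C^1$, let $0<\kappa\le1/2$, and let $\mu>0$. Suppose that $q(\xi,Df(x)\xi)\ge\mu\|\xi\|^2$ for all $x$ and $\xi$. Put $\gamma=\mu/(6n)$. Then $f$ is bijective, and $f/\gamma$ satisfies Conditions 1.1 and 1.2 on $R^n$.*

*Proof:* The hypothesis gives $\|Df(x)\xi\|\ge\mu\|\xi\|/2$, so $f$ is bijective.

Let $g(x)=f(x)-\mu x/2$ and $v=Dg(x)\xi$. Then $q(\xi,v)\ge0$. Since $(1+\kappa)/(1-\kappa)\le1+4\kappa$, it follows that

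$$\xi\cdot v\ge-4\kappa\,p(\xi,v).\tag{3}$$

As $\Delta$ ranges over the positive diagonal matrices, the infimum of $\|\Delta\xi+\Delta^{-1}v\|^2$ is $4p(\xi,v)$. Hence, for any two vectors $\xi$ and $v$, inequality (3) is equivalent to

$$\|\Delta\xi-\Delta^{-1}v\|^2\le(1+4\kappa)\|\Delta\xi+\Delta^{-1}v\|^2\quad\text{for every }\Delta.\tag{4}$$

Fix $\Delta$ and put $g_\pm(x)=\Delta x\pm\Delta^{-1}g(x)$. By (4),

$$2\|\Delta\xi\|\le(1+\sqrt{1+4\kappa})\,\|Dg_+(x)\xi\|,$$

so $g_+$ is a diffeomorphism onto $R^n$. Again by (4), the Jacobians of $g_-\circ g_+^{-1}$ have norm at most $\sqrt{1+4\kappa}$. This number is therefore a Lipschitz constant of $g_-\circ g_+^{-1}$. Consequently (4), and with it (3), holds for $\xi=x-x'$ and $v=g(x)-g(x')$.

The corresponding difference of $f$ is $v'=v+\mu\xi/2$, which also satisfies (3). Moreover

$$\frac\mu2\|\xi\|^2=\xi\cdot v'-\xi\cdot v\le(1+4\kappa)\,p(\xi,v')\le3n\max\{\max_i\xi_iv_i',\,0\}.$$

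This gives Condition 1.1 for $f/\gamma$. ∎

Let $U$ be the $n\times n$ matrix with entries $1/(i+j)$. Each square submatrix of $U$ is a Cauchy matrix, and so is nonsingular. Hence any $n$ rows of $\binom{I}{U^T}$ are independent, and so are any $n$ rows of $\binom{U}{I}$. This is the maximum distance separable property of coding theory.

By Cramer's rule, there is an integer $C=2^{\mathrm{poly}(n)}$, at least $\|U\|$ and $\|U^{-1}\|$, with the following property. Among any $n$ coordinates of $(a,U^Ta)$, or of $(a,U^{-1}a)$, one has absolute value at least $\|a\|/C$. Thus, for every $a\in R^n$,

$$\text{each of }(a,U^Ta)\text{ and }(a,U^{-1}a)\text{ has at least }n+1\text{ coordinates of absolute value}\ge\|a\|/C.\tag{5}$$

The next lemma places no restriction on the condition number of $\Lambda$.

**Lemma 3.2.** *Let $b\ge1$ and $\delta=\kappa/(12(b+1)C^4)$. Suppose that*

$$M=UP^{-1}\Lambda QU^T,\qquad \|P-I\|\le\delta,\qquad\|Q-I\|\le\delta,$$

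*where $\Lambda$ is diagonal and positive. Let $B$ be symmetric with all eigenvalues in $[\lambda,b\lambda]$ for some $\lambda\ge0$. Then*

$$q(\xi,(M+B)\xi)\ge\frac{\delta\min_j\Lambda_{jj}}{4C^2}\,\|\xi\|^2\quad\text{for every }\xi.$$

*Proof:* Let $\|\xi\|=1$, and put

$$a=M\xi,\qquad w=U^T\xi,\qquad g=U^{-1}a,\qquad \eta=6\delta C^2.$$

Then $w\cdot g=\xi\cdot a$ and $Pg=\Lambda Qw$. The products $(Qw)_j(Pg)_j$ are therefore nonnegative. Also

$$\sum_j|(Qw)_j(Pg)_j-w_jg_j|\le3\delta\|w\|\|g\|\le\eta\|a\|/2.$$

It follows that

$$\xi\cdot a\ge\sum_j|w_jg_j|-\eta\|a\|.\tag{6}$$

By (5), the vectors $(\xi,w)$ and $(a,g)$ in $R^{2n}$ have a large coordinate in a common position. Hence

$$\sum_i|\xi_ia_i|+\sum_j|w_jg_j|\ge\|a\|/C^2.$$

Together with (6), this yields

$$\xi\cdot a\ge-\eta\|a\|,\qquad q(\xi,a)\ge(\kappa/C^2-\eta)\|a\|=(2b+1)\eta\|a\|.$$

If $\lambda\ge2\eta\|a\|$, then $q(\xi,a+B\xi)\ge\xi\cdot a+\lambda\ge\eta\|a\|$. Otherwise $\|B\xi\|\le2b\eta\|a\|$, and since $\xi\cdot B\xi\ge0$,

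$$q(\xi,a+B\xi)\ge q(\xi,a)-\|B\xi\|\ge\eta\|a\|.$$

It remains to note that $\eta\ge\delta$ and $\|M^{-1}\|\le4C^2/\min_j\Lambda_{jj}$. ∎

## 4. A Mapping Whose Zero Encodes the End of the Line

Let $\sigma:R\to[-1,1]$ be a $C^1$ function with moderate derivative such that $\sigma(t)=\operatorname{sgn}t$ for $|t|\ge2$. We will choose it in Section 5.

A *network* with input $u$ computes polynomially many values in succession. Each is $\sigma$ applied to an affine function of $u$ and the earlier values. The outputs are affine functions of $u$ and these values. All coefficients are rationals of polynomial length.

A *signal* is a function with values in $[0,1]$ computed by a network. It is *Boolean* at a point if its value there is 0 or 1. Such a point is an extremum, so

$$\text{the gradient of a signal vanishes wherever the signal is Boolean.}\tag{7}$$

Put $\psi(t)=(1+\sigma(4t-2))/2$, and for $a<b$ put $[t;a,b]=\psi((t-a)/(b-a))$. The latter is 0 for $t\le a$ and 1 for $t\ge b$. For signals $\alpha_i$ define

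$$\operatorname{OR}(\alpha_1,\dots,\alpha_r)=\psi\Big(\sum_i\alpha_i\Big),\qquad \operatorname{AND}(\alpha_1,\dots,\alpha_r)=1-\operatorname{OR}(1-\alpha_1,\dots,1-\alpha_r).$$

An OR equals 1 if some argument is 1, whatever the others are, and equals 0 if all arguments are 0. The dual statements hold for AND, and an empty AND is 1. Using $1-\alpha$ for negation, we can apply any Boolean circuit to signals. The result is exact wherever all inputs are Boolean.

Our variables are $k$ blocks $u_1,\dots,u_k\in R^m$. We list them in the order $u=(u_k,\dots,u_1)\in R^N$, where $N=km$. We also put $u_0=\ell_0$, a constant. The *bits* of $u_h$ are the signals $[u_{hc};-\frac18,\frac18]$, $c=1,\dots,m$. They represent $\operatorname{sgn}u_h$ exactly when $|u_h|_{\min}\ge\frac18$. For $0<a<b$ let

$$A_h(a,b)=\operatorname{AND}_c\operatorname{OR}([u_{hc};a,b],[-u_{hc};a,b]).$$

This is 0 if $|u_h|_{\min}\le a$ and 1 if $|u_h|_{\min}\ge b$.

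Let $d_j=2^{-j-2}$ for $0\le j\le k$. For $h=1,\dots,k$ in turn, we define signals $\nu_h$ and $\beta_h$. The index $i_h$ is represented by the $k$ binary digits $(\beta_1,\dots,\beta_{h-1},1,0,\dots,0)$. When these are Boolean,

$$i_h=\sum_{r<h}\beta_r2^{k-r}+2^{k-h}.$$

Let $\nu_h$ be the circuit $V$ applied to the bits of $u_h$ and the digits of $i_h$. Define

$$\beta_h=\operatorname{AND}\big(\nu_h,\ A_h(\tfrac12-d_k,\tfrac12+d_k)\big),$$

$$o_{jh}=\operatorname{OR}\big(1-\nu_h,\ 1-A_h(\tfrac12-d_{j-1},\tfrac12-d_j),\ A_h(\tfrac12+d_j,\tfrac12+d_{j-1})\big)\qquad(h<j\le k),$$

$$\omega_j=\operatorname{AND}(o_{j1},\dots,o_{j,j-1}).$$

Note that $\omega_j$ depends only on $u_1,\dots,u_{j-1}$.

When $\beta_1,\dots,\beta_{h-1}$ are Boolean, we call $u_h$ *correct* if $|u_h|_{\min}\ge\frac14$ and $\operatorname{sgn}u_h=\ell_{i_h}$.

**Lemma 4.1.** *Suppose that $\beta_1,\dots,\beta_{h-1}$ are Boolean at $u$.*

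(i) *If $u_h$ is not correct, then $\beta_h=0$ and $o_{jh}=1$ for all $j>h$.*

(ii) *If $u_h$ is correct and $|u_h|_{\min}\ge\frac34$, then $\beta_h=1$ and $o_{jh}=1$ for all $j>h$.*

(iii) *If $o_{jh}>0$, then $\beta_h$ is Boolean and $o_{lh}=1$ for all $l>j$.*

*Proof:* If $|u_h|_{\min}<\frac14$, every $A_h$ occurring in $\beta_h$ and $o_{jh}$ is zero. Otherwise $\nu_h$ is exact, and it equals 1 precisely when $u_h$ is correct. This gives (i) and (ii).

For (iii) we may assume that $u_h$ is correct. Then $o_{jh}>0$ forces $\big||u_h|_{\min}-\frac12\big|>d_j$. The assertion follows because $d_j\ge d_k$ and $d_j\ge d_{l-1}$. ∎

Next we define signals that attempt to read $\ell_{i_j}$ from the blocks. Consider the Boolean circuit that tests the following statement:

> One of the strings $a=\operatorname{sgn}u_h$ and $a=S(\operatorname{sgn}u_h,i_j-1)$ satisfies $V(a,i_j)=1$ and $a_c=\pm1$.

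Let $Z^\pm_{jch}$ be this circuit applied to the bits of $u_h$ and the digits of $i_j$, and put

$$L^\pm_{jc}=\operatorname{OR}_{0\le h\le k}\operatorname{AND}\big(A_h(\tfrac18,\tfrac14),\,Z^\pm_{jch}\big).$$

Finally, let $\varepsilon_j=d_{k-j}$. For $j=k,k-1,\dots,1$ define

$$\chi_j=\operatorname{AND}_{l>j,\;c,\;\pm}\big(1-[\pm H_{lc};\varepsilon_{j-1},\varepsilon_j]\big),$$

$$H_{jc}=u_{jc}-\operatorname{AND}(\omega_j,\chi_j,L^+_{jc})+\operatorname{AND}(\omega_j,\chi_j,L^-_{jc}).\tag{8}$$

The mapping $H=(H_k,\dots,H_1):R^N\to R^N$ is computed by a network that can be constructed in polynomial time. The thresholds $\varepsilon_j$ increase with $j$, so

$$\chi_j>0\quad\text{implies}\quad\|H_l\|_\infty<\tfrac14\ \text{ and }\ \chi_l=1\quad\text{for all }l>j.\tag{9}$$

**Lemma 4.2.** *Suppose that $\omega_j>0$ and $\chi_j>0$ at $u$. Then $\beta_1,\dots,\beta_{j-1}$ and all $L^\pm_{jc}$ are Boolean at $u$, and $L^+_{jc}-L^-_{jc}=(\ell_{i_j})_c$.*

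*Proof:* Since $\omega_j>0$, Lemma 4.1 applies successively to $h=1,\dots,j-1$. It shows that each such $\beta_h$ is Boolean, that $u_h$ is correct if $\beta_h=1$, and that $o_{lh}=1$ for $l>j$.

Each term in $L^\pm_{jc}$ either has $A_h(\frac18,\frac14)=0$ or has an exact value of $Z^\pm_{jch}$. By the promise on $V$, the signal $L^\pm_{jc}$ whose sign is opposite to $(\ell_{i_j})_c$ is therefore 0. The other one is 1 provided that

$$|u_h|_{\min}\ge\tfrac14\quad\text{and}\quad\operatorname{sgn}u_h\in\{\ell_{i_j},\ell_{i_j-1}\}\qquad\text{for some }h.\tag{10}$$

We prove (10), and hence the lemma, by downward induction on $j$.

If $j=k$, take the last $h<k$ with $\beta_h=1$. It satisfies $i_h=i_k-1$. If there is no such $h$, then $i_k=1$ and we take $h=0$.

Let $j<k$. If $u_j$ is correct, take $h=j$. Otherwise Lemma 4.1(i) gives $\beta_j=0$ and $o_{lj}=1$ for all $l>j$. Thus $\omega_{j+1}=1$, and $\chi_{j+1}=1$ by (9). The induction hypothesis gives $H_{j+1}=u_{j+1}-\ell_{i_{j+1}}$. By (9), the block $u_{j+1}$ is correct and $|u_{j+1}|_{\min}\ge\frac34$.

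Lemma 4.1(ii) now allows us to repeat this argument for $j+2,\dots,k$. Hence $\beta_{j+1}=\dots=\beta_k=1$ and $u_k$ is correct. Since $\beta_j=0$, we have $i_k=i_j-1$, so (10) holds with $h=k$. ∎

**Lemma 4.3.**

(i) *The point $u^\circ$ with $u_j^\circ=\ell_{2^k-2^{k-j}}$ is a zero of $H$. Its block $u_k^\circ$ is $\ell_T$.*

(ii) *At every $u\in R^N$, all leading principal minors of $DH(u)$ equal 1.*

*Proof:* (i) At $u^\circ$, Lemma 4.1(ii) gives $\beta_j=\omega_j=1$ for all $j$. For $j=k,\dots,1$ in turn, we get $\chi_j=1$, and then $H_j=0$ by Lemma 4.2.

(ii) If $\omega_j=0$ or $\chi_j=0$, both AND signals in (8) are zero. They then have zero gradient by (7). Otherwise the $L^\pm_{jc}$ have zero gradient, by Lemma 4.2 and (7). In either case, $\nabla H_{jc}-\nabla u_{jc}$ is a linear combination of $\nabla\chi_j$ and $\nabla\omega_j$.

The gradient $\nabla\chi_j$ is a combination of the $\nabla H_{lc'}$ with $l>j$, which are earlier rows of $DH$. The gradient $\nabla\omega_j$ involves only the blocks $u_h$ with $h<j$, which are later columns. Thus $DH(u)$ has an elimination with $\Lambda=I$. ∎

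## 5. Polynomial Equations

We first approximate a suitable $\sigma$ by solving cubic equations. Let $\tau(a)$ be the real root $v$ of $v+v^3=2a$, and put

$$\pi(a)=2\tau(a)-a,\qquad\varphi(t)=\pi^{s}\big(\tau^{s}(t)/3\big),$$

where the exponents denote iteration. These functions are odd. The first two derivatives of $\tau$ and $\pi$ are bounded by absolute constants, so those of $\varphi$ are moderate on $R$.

**Lemma 5.1.** *There is a function $\sigma$ as in Section 4 such that $\sigma-\varphi$ and $\sigma'-\varphi'$ are negligible for $|t|\le2^{3^s}$.*

*Proof:* The function $\tau$ is increasing, fixes 0 and 1, and satisfies $\tau(t)\le(2t)^{1/3}$ for $t\ge0$. Hence $\tau^s(t)/3$ lies in $[0,1]$ for $0\le t\le2^{3^s}$, and it is at least $\frac13$ if also $t\ge1$.

For $a\in[0,1]$ and $v=\tau(a)$, we have $a\le v\le1$ and

$$1-\pi(a)=\tfrac12(1-v)^2(2+v),\qquad1-a=\tfrac12(1-v)(2+v+v^2),\qquad\pi'(a)=\frac{3(1-v^2)}{1+3v^2}.$$

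Therefore

$$0\le1-\pi(a)\le(1-a)^2,\qquad 0\le\pi'(a)\le6(1-a).$$

It follows that $1-\varphi(t)$ and $\varphi'(t)$ are negligible for $1\le t\le2^{3^s}$.

Take a fixed even $C^1$ function $\zeta:R\to[0,1]$ that is 0 for $|t|\le1$ and 1 for $|t|\ge2$. Then $\sigma(t)=(1-\zeta(t))\varphi(t)+\zeta(t)\operatorname{sgn}t$ has the required properties. ∎

Let $\tilde H$ be the mapping obtained by replacing $\sigma$ with $\varphi$ in the network for $H$. If $\|u\|\le2^{2^s}$, all arguments of $\sigma$ in the original network are at most $2^{3^s}$ in absolute value. Passing through one node multiplies the existing errors in values and gradients by a moderate factor, and adds a negligible error. Hence

$$\tilde H(u)-H(u)\ \text{ and }\ D\tilde H(u)-DH(u)\ \text{ are negligible for }\|u\|\le2^{2^s}.\tag{11}$$

Introduce a variable $v_i$ for each occurrence of $\tau$ in the computation of $\tilde H$, in the order of evaluation. We obtain polynomials

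$$G_i(v,u)=v_i+v_i^3-a_i(u,v_1,\dots,v_{i-1}),$$

with $a_i$ affine, and an affine mapping $h$ such that $\tilde H(u)=h(v(u),u)$. Here $v(u)$ is the unique solution of $G(v,u)=0$.

The partial Jacobian $G_u$ is constant. Also $G_v=\Lambda_1-Y$, where $\Lambda_1=\operatorname{diag}(1+3v_i^2)$ and $Y$ is constant and strictly lower triangular. Put

$$P_1=(I-Y\Lambda_1^{-1})^{-1}=\sum_{r\ge0}(Y\Lambda_1^{-1})^r,\qquad J(v)=h_u-h_vG_v^{-1}G_u.$$

The sum is finite, and $P_1G_v=\Lambda_1$. The matrices $P_1$, $G_v^{-1}$ and $J$ are moderate uniformly in $v$. The matrix $J$ also has a moderate Lipschitz constant, and $J(v(u))=D\tilde H(u)$. Forward substitution bounds $\|v-v(u)\|$ by a moderate multiple of $\|G(v,u)\|$.

By (11) and Lemma 4.3, we can therefore choose a rational $\rho>0$, with $1/\rho$ moderate, such that

$$\|u\|\le2^{2^s}\text{ and }\|G(v,u)\|\le\rho\quad\text{imply that all leading principal minors of }J(v)\text{ are at least }\tfrac34.\tag{12}$$

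Where $\|G\|>\rho$, these minors may have any sign. We repair this by adding a diagonal term whose strength depends on $G$ alone. Eliminating the rows of $G$ will then remove the derivative of that strength.

Let $K_0\ge1$ be a moderate integer that bounds all principal minors of $J(v)$ in absolute value. Define

$$\theta=8NK_0,\qquad\Gamma=\operatorname{diag}(\theta,\theta^2,\dots,\theta^N),\qquad\lambda(v,u)=\|G(v,u)\|^2/\rho^2,$$

$$\Psi(v,u)=\big(G(v,u),\ h(v,u)+\lambda(v,u)\,\Gamma u\big).\tag{13}$$

This is a polynomial mapping of degree at most 7, computable in polynomial time.

**Lemma 5.2.** *For $\|u\|\le2^{2^s}$ and arbitrary $v$, the matrix $A=J(v)+\lambda(v,u)\Gamma$ has an elimination $P_2A=\Lambda_2Q_2$. The matrices $P_2$, $Q_2$ and $\Lambda_2^{-1}$ are moderate, uniformly in $(v,u)$.*

*Proof:* Let $t_i=1/(1+\lambda\theta^i)$ and $\Delta=\operatorname{diag}(t_i)$. The matrices

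$$\Delta A=\Delta J+I-\Delta\qquad\text{and}\qquad A\Delta=J\Delta+I-\Delta$$

have moderate entries and the same leading principal minors.

By multilinearity, their leading minor of order $j$ is the expectation of $\det J[\mathcal I,\mathcal I]$. Here the random set $\mathcal I\subset\{1,\dots,j\}$ contains each $i$ independently with probability $t_i$, and the empty determinant is 1.

If $\lambda\ge1$, then $\mathcal I$ is empty except with probability at most $N/\theta$. If $\lambda<1$, then (12) applies, and $\mathcal I$ is an initial segment except with probability at most

$$\sum_{i<j}(1-t_i)t_{i+1}\le\sum_{i<j}\frac{\lambda\theta^i}{1+\lambda\theta^{i+1}}\le\frac N\theta.$$

Since $N/\theta=1/(8K_0)$, in both cases the expectation is at least $\frac78\cdot\frac34-\frac18>\frac12$. It is also at most $K_0$.

Thus $A$ has an elimination. Formula (2), applied to $\Delta A$ and $A\Delta$, bounds $Q_2$ and $P_2$ respectively. It also gives $(\Lambda_2)_{jj}\ge1/(2K_0)$. ∎

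**Proposition 5.3.** *There is a moderate integer $K$ with the following properties.*

(i) *The point $z^\circ=(v(u^\circ),u^\circ)$ has norm at most $K$, and $\Psi(z^\circ)$ is negligible.*

(ii) *Let $1\le R\le2^{2^s}$ and $\|z\|\le R$. Then $D\Psi(z)$ has an elimination $P\,D\Psi(z)=\Lambda Q$. The entries of $P$ in the rows of $u$ and the columns of $v$ are at most $KR^4$ in absolute value. All other entries of $P$, and all entries of $Q$ and $\Lambda^{-1}$, are at most $K$ in absolute value.*

*Proof:* Part (i) follows from Lemma 4.3 and (11).

The second block row of $D\Psi$ is $X\,DG+(0,\ J+\lambda\Gamma)$, where

$$X=h_vG_v^{-1}+2\rho^{-2}\,\Gamma u\,G^T.$$

Since $G$ is cubic, $\|X\|$ is at most a moderate multiple of $R^4$. Part (ii) therefore holds with

$$P=\begin{pmatrix}P_1&0\\-P_2X&P_2\end{pmatrix},\qquad\Lambda=\begin{pmatrix}\Lambda_1&0\\0&\Lambda_2\end{pmatrix},\qquad Q=\begin{pmatrix}I&G_v^{-1}G_u\\0&Q_2\end{pmatrix}.$$

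∎

## 6. Proof of Theorem 1.4

Both parts use the same linear change of variables and equations. Given a mapping $\Psi$ of $R^n$ into itself and positive diagonal matrices $E$ and $W$, put

$$f_0(x)=UW\,\Psi(z),\qquad z=E^{-1}U^Tx.\tag{14}$$

An elimination $P\,D\Psi(z)=\Lambda Q$ gives

$$Df_0(x)=U\tilde P^{-1}\tilde\Lambda\tilde QU^T,\qquad\tilde P=WPW^{-1},\quad\tilde\Lambda=W\Lambda E^{-1},\quad\tilde Q=EQE^{-1}.\tag{15}$$

We will choose $E$ and $W$ so that Lemma 3.2 applies on a large ball. Outside that ball, an added radial term will dominate.

### 6.1 Degree 13 on the Whole Space

Let $\Psi$ be the mapping (13), and let $n$ be its number of variables. Take $\delta$ from Lemma 3.2 with $b=13$. Choose a moderate integer $\Theta\ge\max\{C,nK/\delta\}$. A moderate integer $R$ will be chosen last. Set

$$E_{jj}=\Theta^j,\qquad W_{jj}=\begin{cases}R^4\,\Theta^{n-j}&\text{in the rows of }G,\\ \Theta^{n-j}&\text{in the other rows.}\end{cases}$$

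Then $\|E^{-1}U^T\|\le1$. For $\|x\|\le R$, Proposition 5.3 gives

$$\|\tilde P-I\|\le\delta,\qquad\|\tilde Q-I\|\le\delta,\qquad\tilde\Lambda_{jj}\ge1/(K\Theta^n).$$

The entries of $D\Psi$ have degree at most six. Hence there is a moderate integer $K_1\ge1$, independent of $R$, such that

$$\|Df_0(x)\|\le K_1R^4\|x\|^6\quad\text{for }\|x\|\ge R.$$

Define

$$f_1(x)=f_0(x)+2K_1R^{-2}\|x\|^{12}x.$$

The Jacobian of the added term is symmetric. Its eigenvalues lie in $[\lambda,13\lambda]$, where $\lambda=2K_1R^{-2}\|x\|^{12}$.

For $\|x\|\le R$ we apply Lemma 3.2. For $\|x\|\ge R$ we have $\lambda\ge\|Df_0(x)\|+1$, so $\xi\cdot Df_1(x)\xi\ge\|\xi\|^2$. Thus $f_1$ satisfies the hypothesis of Lemma 3.1 with

$$\mu=\delta/(4C^2K\Theta^n).$$

Let $\gamma=\mu/(6n)$, $x^\circ=U^{-T}Ez^\circ$ and $r=CK\Theta^n$. None of these depends on $R$, and $\|x^\circ\|\le r$. Now choose $R$ so that

$$2K_1r^{13}/R^2\le\gamma/200.$$

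The value $f_0(x^\circ)=UW\Psi(z^\circ)$ is negligible, so $\|f_1(x^\circ)\|\le\gamma/100$. The reduction outputs

$$f(x)=\gamma^{-1}f_1\big(x-(r+1)e\big).$$

Its degree is at most 13, so its coefficients can be listed in polynomial time. By Lemma 3.1, it is bijective and satisfies Conditions 1.1 and 1.2 on $R^n$.

The point $\bar x=x^\circ+(r+1)e$ satisfies $\bar x\ge e$ and $\|f(\bar x)\|\le\frac1{100}$. By Condition 1.1, the zero of $f$ lies within $\frac1{100}$ of $\bar x$. It is therefore positive.

Let $(x,y)$ be a $\frac1{100}$-solution. For some index $i$,

$$\|x-\bar x\|^2\le(x_i-\bar x_i)y_i+(x_i-\bar x_i)\big(f_i(x)-y_i-f_i(\bar x)\big)\le\tfrac1{100}+\tfrac2{100}\|x-\bar x\|.$$

Hence $\|x-\bar x\|<1$, and $z=E^{-1}U^T(x-(r+1)e)$ satisfies $\|z-z^\circ\|<1$. The signs of the block $u_k$ of $z$ form the string $\ell_T$. This proves part (i). ∎

### 6.2 Degree Three on a Cube

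We first lower the degree of $\Psi$ as in [3]. Write each term of degree $d\ge4$ as $c\,m_1m_2$, where $m_1$ and $m_2$ are monomials of degrees $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Introduce new variables $w_1,w_2$ and new components $w_1+m_1$ and $w_2+m_2$. Subtract $c(w_1+m_1)(w_2+m_2)$ from the component containing the term.

Doing this for all such terms, with the new variables and components placed first, gives

$$\Psi'(w,z)=\big(w+a(z),\ \Psi(z)-g(w+a(z))\big).$$

Here $a$ is a vector of monomials and $g$ is a homogeneous quadratic mapping. Three rounds lower the degree bound from 7 to 5, then to 4, then to 3. The size remains polynomial.

An elimination of $D\Psi(z)$ extends to one of $D\Psi'(w,z)$, with

$$P'=\begin{pmatrix}I&0\\P\,Dg&P\end{pmatrix},\qquad\Lambda'=\begin{pmatrix}I&0\\0&\Lambda\end{pmatrix},\qquad Q'=\begin{pmatrix}I&Da(z)\\0&Q\end{pmatrix}.\tag{16}$$

Moreover $\Psi'(-a(z^\circ),z^\circ)=(0,\Psi(z^\circ))$.

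After three rounds we have a cubic mapping $\hat\Psi$ in $n$ variables $\hat z=(w^3,w^2,w^1,z)$. We also have a moderate point $\hat z^\circ$, extending $z^\circ$, at which $\hat\Psi$ is negligible. We apply (14) to $\hat\Psi$.

Take $\delta$ from Lemma 3.2 with $b=1+2^{s+1}$. We choose the remaining parameters in the following order.

1. On the variables $z$, let $E$ have the entries $\Theta,\Theta^2,\dots$, with a moderate integer $\Theta\ge\max\{C,nK/\delta\}$. Then $\|z\|\le\|x\|$. All other entries of $E$ will be at most 1.

2. Choose a moderate integer $r\ge C\Theta^n\|\hat z^\circ\|+1$. Put $r_0=nr$ and $R=3r_0$. Whatever the other entries of $E$ are, $x^\circ=U^{-T}E\hat z^\circ$ will have norm at most $r-1$.

3. For $\|x\|\le R$, the rows of $Q$ belonging to $w^1$ are moderate by (16). Give all of $w^1$ one common entry of $E$, with moderate reciprocal, so small that the off-diagonal entries of these rows of $\tilde Q$ are at most $\delta/n$ in absolute value. Then $w^1$ is moderate for $\|x\|\le R$. Do the same for $w^2$, and then for $w^3$.

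4. Now $\hat z$, and hence $P$, is moderate for $\|x\|\le R$. Take $W_{jj}=\Theta_1^{\,n-j}$, with a moderate integer $\Theta_1$ so large that $\|\tilde P-I\|\le\delta$.

On the ball $\|x\|\le R$ we thus have $\|\tilde P-I\|\le\delta$ and $\|\tilde Q-I\|\le\delta$, and $\tilde\Lambda^{-1}$ is moderate. Let $\mu\le1$ be a rational lower bound for $\delta\min_j\tilde\Lambda_{jj}/(4C^2)$ on this ball, with $1/\mu$ moderate. Put $\gamma=\mu/(6n)$ and $\lambda_0=\gamma/(200r)$, and define

$$f_1(x)=f_0(x)+\lambda(\|x\|)\,x,\qquad\lambda(t)=\lambda_0\Big(1+\max\{t/r_0-1,\,0\}^{2^s}\Big).$$

This mapping is $C^1$, and it equals the cubic mapping $f_0(x)+\lambda_0x$ for $\|x\|\le r_0$.

We have $0\le t\lambda'(t)\le2^{s+1}\lambda(t)$. Hence the Jacobian of the radial term is symmetric with eigenvalues in $[\lambda,b\lambda]$, and Lemma 3.2 applies for $\|x\|\le R$.

For $\|x\|\ge R$, put $t=\|x\|/r_0-1\ge2$. Then $\|Df_0(x)\|$ is at most a moderate multiple of $t^2$, whereas

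$$\lambda(\|x\|)\ge\lambda_0\,2^{2^s-2}\,t^2.$$

So $\lambda(\|x\|)\ge\|Df_0(x)\|+1$. By Lemma 3.1, $f_1/\gamma$ is bijective and satisfies Conditions 1.1 and 1.2 on $R^n$.

As before, $\|f_1(x^\circ)\|\le\gamma/100$. The zero of $f_1$ is therefore within $\frac1{100}$ of $x^\circ$, and lies in $(-r,r)^n$. The reduction outputs the cubic mapping

$$f(x')=\gamma^{-1}\big(f_0(x)+\lambda_0x\big),\qquad x=r(2x'-e).$$

For $x'\in[0,1]^n$ we have $\|x\|\le r_0$, so $f(x')=f_1(x)/\gamma$. Since $2r\ge1$, the mapping $f$ satisfies Conditions 1.1 and 1.2 on the cube. It has a zero in the interior.

If $x'$ is in the cube and $\|f(x')\|_\infty\le\frac1{100}$, then Condition 1.1 for $f_1/\gamma$ gives $\|x-x^\circ\|\le\frac1{50}$. Hence $\|z-z^\circ\|\le\frac1{50}$, and the signs of $u_k$ give $\ell_T$. This completes the proof of Theorem 1.4. ∎

## 7. The Trajectory as a Verifiable Line

We now prove Theorem 1.5. In this section, "moderate" refers to the encoding length of $f$ and $\epsilon$.

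Choose a moderate integer $\theta>\|f(e)\|_\infty$, and put $b=\theta e-f(e)>0$. For $x>0$ and $t>0$ define

$$\Phi_t(x)=f(x)+tb-t\theta\,(1/x_1,\dots,1/x_n).$$

The equation $\Phi_t(x)=0$ is the homotopy system $x_iy_i=t\theta$, $y-f(x)=tb$ of [13], with $y$ eliminated. By Lemma 1.4 and Theorem 4.4 of [13], this system has a unique positive solution for every $t>0$ when $f$ is a uniform $P$-function. Call it $x(t)$. Clearly $x(1)=e$.

Each function $-t\theta/x_i$ is increasing, so $\Phi_t$ satisfies Condition 1.1 on the positive orthant. Therefore

$$\|x-x(t)\|\le\|\Phi_t(x)\|\quad\text{and}\quad\|D\Phi_t(x)^{-1}\|\le1\qquad(x>0).\tag{17}$$

Choose a rational $t_0\in(0,1)$, with $1/t_0$ moderate, such that $t_0\max\{\theta,\|b\|_\infty\}\le\epsilon/2$. Taking $x=e$ in (17) shows that $x(t)$ is moderate on $[t_0,1]$. The equation $\Phi_t(x(t))=0$ then shows that each $1/x_i(t)$ is moderate too.

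Hence there is a moderate integer $K$ with the following properties for $t,t'\in[t_0,1]$. The closed ball of radius $1/K$ about $x(t)$ lies in the positive orthant, and $D\Phi_t$ is $K$-Lipschitz on it. Also, by (17),

$$\|x(t)-x(t')\|\le K|t-t'|.$$

In this ball, a Newton step takes an error $\alpha$ to an error at most $K\alpha^2/2$. From any point of the ball, Newton's method with rounded iterates thus computes $x(t)$ to any prescribed polynomial number of bits in polynomial time.

Choose a moderate $T=2^k-1\ge2K^2$, and put

$$t(i)=1-i(1-t_0)/T,\qquad h=\frac1{2nK},\qquad M=12n(T+1).$$

Draw $\omega$ uniformly from $\{0,h/M,\dots,(M-1)h/M\}$. Define the integer vectors

$$\ell_i=\big\lfloor(x(t(i))+\omega e)/h\big\rfloor\qquad(0\le i\le T),$$

and encode them by strings of a common polynomial length.

For a given $i$ and a given coordinate, at most three values of $\omega$ put that coordinate of $x(t(i))+\omega e$ within $h/M$ of a multiple of $h$. With probability at least $\frac34$, this happens for no $i$ and no coordinate. Assume that this event holds. By (17),

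$$x>0\ \text{ and }\ \|\Phi_{t(i)}(x)\|\le h/M\quad\text{imply}\quad\lfloor(x+\omega e)/h\rfloor=\ell_i.\tag{18}$$

The point $h\ell_i-\omega e$ lies within $1/K$ of $x(t(i))$ and, if $i<T$, within $1/K$ of $x(t(i+1))$. We define two circuits, each of which stops after a fixed polynomial time.

* $S(a,i)$ runs Newton's method for $\Phi_{t(i+1)}$ from $ha-\omega e$. For the resulting point $x$, it returns $\lfloor(x+\omega e)/h\rfloor$.
* $V(a,i)$ runs Newton's method for $\Phi_{t(i)}$ from $ha-\omega e$. It accepts if the resulting point $x$ satisfies the hypotheses of (18) and $\lfloor(x+\omega e)/h\rfloor=a$. In all other cases it rejects.

By (18) and the convergence of Newton's method, these circuits satisfy the promise of Problem 1.3. The string $\ell_0$ is known because $x(1)=e$.

Given $\ell_T$, Newton's method yields a rational $x>0$ with $\|\Phi_{t_0}(x)\|\le\epsilon/2$. Put $y_i=t_0\theta/x_i$. Then $x_iy_i=t_0\theta$ and $y-f(x)=t_0b-\Phi_{t_0}(x)$. Thus $(x,y)$ is an $\epsilon$-solution. ∎

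## 8. Concluding Remarks

The mappings in Theorem 1.4(i) satisfy every assumption on $f$ made in the convergence theorems of [13]. They are smooth uniform $P$-functions, the solution is strictly complementary, and the Jacobian there is nonsingular. The second algorithm of [13] therefore converges on them globally, and in the end quadratically. Under the assumptions of Corollary 1.6(iii), neither that algorithm nor any other solves them in polynomial time. Under the same assumptions, polynomial time bounds for nonlinear $P_*(\kappa)$ problems with $\kappa>0$ need a hypothesis beyond fixed degree, such as a scaled Lipschitz condition.

Our proof does not cover quadratic mappings, nor degrees 3 through 12 when the conditions must hold on all of $R^n$. It also gives no hardness for linear problems with $P$-matrices of large handicap. The obstacle there is the product $\lambda\Gamma u$ in (13). It keeps the minors positive where the auxiliary equations fail, and we know of no linear substitute for it.
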